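\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}[pro]{Theorem}
\newtheorem{lem}[pro]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[pro]{Remark}
\numberwithin{equation}{section}

\newcommand{\V}{\mathbf{V}}
\newcommand{\val}{\mathbf{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limit values in frequency-dependent games with Lipschitz payoffs: sharp rates and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum repeated games with finite or countable action sets, whose stage payoff is a bounded Lipschitz function of the average of past outcomes. The outcomes lie in the unit ball of a Banach space $X$. We prove that the $N$-stage (or the discounted) maxmin converges in every such game if and only if $X$ is superreflexive. In that case we identify the worst-case rate, up to universal factors, with a martingale constant of $X$. Otherwise we construct a game, linear in the frequency of past actions, whose values exist and oscillate. For finite games with $d\ge8$ action pairs and linear payoffs bounded by one, the worst-case distance from the $N$-stage value to its limit is of order $\min(1,\sqrt{\ln d/N})$. The resulting quasi-polynomial algorithm for approximating the limit is nearly optimal under the exponential time hypothesis.
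\end{abstract}

\section*{Introduction}

In a frequency-dependent game, what a player earns today depends on how often each action pair has been played before. The model goes back to \citet{BW} and \citet{JBW}, and describes externalities that build up slowly, such as pollution or habits. \citet{AP} study the finite zero-sum case with stage payoff
\[
a_{ij}+\langle H,z/|z|\rangle ,
\]
where $z$ counts the past action pairs. This payoff is \emph{linear} in the frequency, and it is \emph{separable}: past and present contribute additively. They prove that the $N$-stage value $\V_N$ converges. Their claim that the discounted value $\V_\lambda$ has the same limit is withdrawn in \citet{APc}, where an example with two different limits is given. According to that note, \citet{Pn} obtains both limits, with integral formulas, for all games of this class. The conclusion of \citet{AP} proposes linear non-separable payoffs as the next case to study.

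For linear separable payoffs, $\V_N$ converges at rate $O(\ln N/N)$ whatever the action sets, even infinite ones (Remark \ref{rem:sep}). We determine how much of this survives for more general payoffs. Each action pair produces an outcome in the unit ball of a Banach space $X$. The stage payoff is bounded by one and is $1$-Lipschitz in the average past outcome. Action sets are finite or countable, and $\V_N$, $\V_\lambda$ denote the maxmin. All our examples have a value. We obtain three results.

First, when $X$ is superreflexive, the worst-case distance from $\V_N$ to its limit is, up to universal factors, the largest expected norm $r_X(N)$ of an average of $N$ dyadic martingale differences in the unit ball (Theorem \ref{thm:rate}). For linear games with $d\ge8$ action pairs the worst case is of order $\min(1,\sqrt{\ln d/N})$ (Theorem \ref{thm:lin}). The discounted rates are the same, with $1/\lambda$ in place of $N$. Thus both limits exist in the finite class proposed by \citet{AP}, but a horizon of order $\ln d$ may be needed to approach them.

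Second, no method of computing these limits is much better than solving a game of that length. Backward induction approximates the limits of a finite linear game to any fixed precision in time $d^{O(\ln d)}$. Under the exponential time hypothesis, the exponent is optimal up to powers of $\ln\ln d$ (Theorem \ref{thm:eth}).

Our main result is that convergence holds for all games over $X$ if and only if $X$ is superreflexive (Theorem \ref{thm:main}). Every other space carries a linear game, and also a separable game, in which neither $\V_N$ nor $\V_\lambda$ converges. With countable action sets, therefore, neither linearity nor separability can be dropped. The counterexamples of \citet{Vig} and \citet{Zil} for other classes of games use absorbing states. Here the influence of any finite history vanishes, and one-player games always have a limit (Remark \ref{rem:one}). The oscillation arises because the law of large numbers takes effect at different horizons for the two players.

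Our upper bound compares a game with the one obtained by splitting each stage into $L$ stages. \citet{AP} use the fact that the randomness of the next state is harmless when the continuation value is affine. Our continuation values are not affine, but we show that an affine function always fits between them. The comparison is in the spirit of the extremal shift of \citet{KS}, with a potential defined by the method of \citet{Bu}.

Comparisons between repeated and differential games go back at least to \citet{Vie}. In fixed dimension, square-root error bounds for monotone schemes are classical \citep{CL,So}, so convergence for finite games is to be expected. What we add there is the exact dependence on the dimension and the lower bounds. The closest work on the Banach space side is \citet{RST}. They show that the same martingale condition governs Blackwell approachability, and our coin game is of the kind used for lower bounds in that theory. Failure of the condition shows that convergence cannot be uniform over games. A separate construction is needed to obtain one game whose values do not converge. Our characterization is analogous to that of \citet{KN}, who identify the spaces in which $T^nx/n$ converges for every nonexpansive map $T$.

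\medskip
\textbf{Structure of the paper.} Section \ref{s1} describes the model and the constant $r_X$. Section \ref{s2} compares a game with its refinements. Section \ref{s3} gives the rates and the computational lower bound. Section \ref{s4} contains the counterexamples and the characterization. Section \ref{s5} lists open questions.

\section{The model and preliminary results}\label{s1}

\subsection{Definitions}

Let $X\neq\{0\}$ be a real Banach space, and let $B$ and $B^*$ be the closed unit balls of $X$ and $X^*$. A \emph{game over $X$} consists of:
\begin{itemize}
\item nonempty finite or countable action sets $I$ and $J$, with $\Omega:=I\times J$;
\item an outcome map $H:\Omega\to B$;
\item a payoff $g:B\times\Omega\to[-1,1]$, which is $1$-Lipschitz in its first variable.
\end{itemize}
At stage $t\ge1$ the players, knowing all past actions, simultaneously choose $\omega_t=(i_t,j_t)$. Put $y_t=H(\omega_1)+\dots+H(\omega_t)$ and $y_0=0$. At stage $t+1$, Player 2 pays Player 1
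\[
g_{t+1}=g(y_t/t,\omega_{t+1}),\qquad\text{where }y_0/0:=0 .
\]
The average $y_t/t$ is a linear function of the frequency of past action pairs. We start from the empty history. An initial stock of $n$ past plays would move the average by at most $2n/(n+t)$, and so would not affect any limit.

The game is \emph{separable} if $g(y,\omega)=a_\omega+h(y)$. It is \emph{linear} if $g_1=0$ and
\begin{equation}\label{eq:lin}
g_{t+1}=\frac1t\sum_{s=1}^t\kappa(\omega_s,\omega_{t+1})\qquad(t\ge1)
\end{equation}
for some kernel $\kappa:\Omega^2\to[-1,1]$. A game over $X$ in which every $g(\cdot,\omega)$ belongs to $B^*$ is linear. Conversely, every kernel defines a game over $\ell_\infty(\Omega)$, with $H(\omega)=\kappa(\omega,\cdot)$ and $g(y,\omega)=y_\omega$.

\subsection{The values}

An \emph{evaluation} is a summable sequence $\theta=(\theta_t)_{t\ge1}$ of nonnegative weights. With $\sigma,\tau$ ranging over behavioral strategies, we put
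\[
\V_\theta=\sup_\sigma\inf_\tau\ \E_{\sigma,\tau}\sum_{t\ge1}\theta_tg_t .
\]
This is the value when $I$ and $J$ are finite. In general it is the maxmin, and results for the minmax follow by exchanging the players. Clearly
\begin{equation}\label{eq:l1}
|\V_\theta-\V_{\theta'}|\le\|\theta-\theta'\|_1 .
\end{equation}

\noindent\textbf{Notation.} We write $\V_N$ when $\theta$ is the uniform probability on $\{1,\dots,N\}$, and $\V_\lambda$ when $\theta_t=\lambda(1-\lambda)^{t-1}$. Their limits as $N\to\infty$ and $\lambda\to0$, if they exist, are $\V_\infty$ and $\V_0$. For bounded $G:\Omega\to\R$ we put $\val[G]=\sup_{u\in\Delta(I)}\inf_{j\in J}\sum_iu_iG(i,j)$.

\medskip
If $\theta$ has finite support, backward induction gives $\V_\theta=U_0(0)$, where $U_t=0$ for large $t$ and
\begin{equation}\label{eq:rec}
U_t(y)=\val\big[\theta_{t+1}g(y/t,\cdot)+U_{t+1}(y+H(\cdot))\big],\qquad y\in tB .
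\end{equation}
Since this formula concerns the maxmin, it needs no minmax theorem.

\begin{rem}\label{rem:sep}
Consider the payoff of \citet{AP}, with bounded real matrices $A$ and $H$. The total payoff is a sum of terms that each involve one stage. Hence, for any action sets,
\[
\V_N=\frac1N\sum_{t=1}^N\val[A+\Lambda_tH],\qquad \Lambda_t=\sum_{s=t}^{N-1}\frac1s .
\]
For $t\ge2$ and $u\in[\frac{t-1}N,\frac tN]$ we have $|\Lambda_t+\ln u|\le\ln\frac t{t-1}$. So $\V_N$ is within $O(\|H\|_\infty\ln N/N)$ of $\int_0^1\val[A-H\ln u]\,du$, with a universal constant.
\end{rem}

\subsection{The martingale constant}

Let $\eps_1,\eps_2,\dots$ be independent uniform signs. A \emph{tree} is a sequence of maps $x_t:\{\pm1\}^{t-1}\to B$. Its martingale is $M_t=\sum_{s\le t}\eps_sx_s(\eps_1,\dots,\eps_{s-1})$, with $M_0=0$. We define
\[
r(n)=r_X(n):=\frac1n\sup_{\text{trees}}\E\|M_n\| .
\]
If $X=\ell_\infty^d$, each coordinate $M'$ of $M_n$ satisfies $\E e^{\pm\alpha M'}\le e^{n\alpha^2/2}$ for $\alpha>0$. Jensen's inequality gives $\E\|M_n\|\le\ln(2d)/\alpha+n\alpha/2$, whence the standard bound
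\begin{equation}\label{eq:max}
r_{\ell_\infty^d}(n)\le\sqrt{2\ln(2d)/n}.
\end{equation}
We also use the Khintchine inequality with the constant of \citet{Sz}:
\begin{equation}\label{eq:kh}
\E|\eps_1+\dots+\eps_k|\ge\sqrt{k/2}.
\end{equation}

\begin{lem}\label{lem:r}
The sequence $\mu(n):=nr(n)$ is nondecreasing and subadditive, and $\mu(1)=1$. Moreover, $r(t)\le2r(N)$ for $t\ge N$, and $\sum_{t=1}^Nr(t)\le4Nr(N)$.
\end{lem}

\begin{proof}
Clearly $\mu(1)=1$. Extending a tree by zero gives monotonicity, and conditioning on the first signs gives subadditivity. For $t\ge N$ it follows that $\mu(t)\le\lceil t/N\rceil\mu(N)\le2t\,r(N)$.

For $t\le N$ we use the blocking argument of \citet{BPS}. Put $k=\lfloor N/t\rfloor\ge N/(2t)$ and divide $kt$ signs into $t$ consecutive blocks of length $k$. Let $Z_s$ be the sum of block $s$. Let $\sigma_s$ be the sign of $Z_s$, or the first sign of the block if $Z_s=0$. By symmetry, $\sigma_s$ is uniform and independent of $|Z_s|$.

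Given a tree $(x_s)$, use the vector $x_s(\sigma_1,\dots,\sigma_{s-1})$ throughout block $s$. The new martingale ends at $\sum_s|Z_s|\sigma_sx_s$. Conditioning on $(\sigma_s)$ and using Jensen's inequality and \eqref{eq:kh}, we get $\mu(N)\ge\mu(kt)\ge\sqrt{k/2}\,\mu(t)$. Thus $r(t)\le2\sqrt{N/t}\,r(N)$, and we sum over $t$.
\end{proof}

A space is \emph{superreflexive} if and only if it has an equivalent uniformly convex norm \citep{En}. Examples are finite-dimensional spaces and $L_p$ for $1<p<\infty$. If a closed subspace $Y$ of finite codimension $n$ is superreflexive, so is $X\simeq Y\oplus_2\R^n$. We need two classical results; see also \citet{Pi2}.
\begin{itemize}
\item[(P)] \citep{Pi} If $X$ is superreflexive, there are $p>1$ and $C$ such that $\E\|\sum_td_t\|^p\le C\sum_t\E\|d_t\|^p$ for all finite $X$-valued martingale difference sequences. In particular $r_X(n)=O(n^{1/p-1})$.
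\item[(J)] \citep{Ja} If $X$ is not superreflexive, then for every $m$ there are $x_1,\dots,x_m\in B$ and $f_1,\dots,f_m\in B^*$ with $f_b(x_a)=3/4$ for $b\le a$ and $f_b(x_a)=0$ for $b>a$.
\end{itemize}

\section{A martingale approach}\label{s2}

Given an evaluation $\theta$ and an integer $L\ge1$, define its refinement $\theta^L$ by $\theta^L_m=\theta_{\lceil m/L\rceil}/L$. In this section we bound $|\V_\theta-\V_{\theta^L}|$ independently of $L$.

\subsection{Splitting one stage}

Fix a bounded $G:\Omega\to\R$. For bounded $f:B\to\R$, let $T_L(f)$ be the maxmin of the $L$-stage game with total payoff
\[
\frac1L\sum_{l=1}^LG(\omega_l)+f\Big(\frac1L\sum_{l=1}^LH(\omega_l)\Big).
\]

\begin{lem}\label{lem:sand}
Let $f,f':B\to\R$ be bounded, $K\in\R$ and $\xi\in X^*$. If $f(e)-f'(e')\le K+\xi(e-e')$ for all $e,e'\in B$, then $T_L(f)-T_{L'}(f')\le K$ for all $L,L'\ge1$.
\end{lem}

\begin{proof}
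Put $c=\sup_B(f-\xi)$. Then $f\le c+\xi$, and the hypothesis gives $f'\ge c-K+\xi$. With terminal payoff $c+\xi$, the game is, up to the constant $c$, the ordinary repetition of the matrix $G+\xi\circ H$. Hence $T_L(c+\xi)=c+\val[G+\xi\circ H]$ for every $L$ and every $c$. We conclude by monotonicity of $T_L$ and $T_{L'}$.
\end{proof}

\subsection{The potential}

Let $\theta$ have finite support. Put $w_0=0$ and $w_t=\theta_{t+1}/t$ for $t\ge1$. For $t\ge0$ and $z\in X$ define
\[
\Phi_t(z)=\sup_{\text{trees}}\ \sum_{s\ge t}w_s\,\E\|z+4M_{s-t}\| .
\]

\begin{lem}\label{lem:pot}
For every $t\ge0$ and $z\in X$ there is $\xi\in X^*$ such that
\[
\Phi_{t+1}(z+e)\le\Phi_t(z)-w_t\|z\|+\xi(e)\qquad\text{for all }e\in2B .
\]
\end{lem}

\begin{proof}
The function $\Phi:=\Phi_{t+1}$ is convex and Lipschitz, so it has a subgradient $\xi\in X^*$ at $z$. Then $-\xi(e)\le\Phi(z-e)-\Phi(z)$. By convexity, $2\Phi(z\pm e)\le\Phi(z)+\Phi(z\pm2e)$. Therefore
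\[
\Phi(z+e)-\xi(e)\le\Phi(z+e)+\Phi(z-e)-\Phi(z)\le\tfrac12\Phi(z+2e)+\tfrac12\Phi(z-2e).
\]
In the definition of $\Phi_t(z)$, restrict to trees with $x_1=e/2\in B$ and optimize their two subtrees separately. This shows that the right-hand side is at most $\Phi_t(z)-w_t\|z\|$.
\end{proof}

\subsection{Comparison of $\V_\theta$ and $\V_{\theta^L}$}

\begin{pro}\label{pro:comp}
For every game over $X$, every nonincreasing evaluation $\theta$ and every $L\ge1$,
\[
|\V_\theta-\V_{\theta^L}|\le6\sum_{t\ge1}\theta_t\,r(t).
\]
\end{pro}

\begin{proof}
By \eqref{eq:l1} and truncation, we may assume that $\theta$ has finite support. Let $U_t$ be given by \eqref{eq:rec}. For $y'\in tB$, let $U'_t(y')$ be the continuation maxmin for $\theta^L$ after $tL$ stages with cumulated outcome $Ly'$. Put $\beta_t=2\sum_{s>t}\theta_s/s$. We prove by backward induction that
\begin{equation}\label{eq:ind}
|U_t(y)-U'_t(y')|\le\Phi_t(y-y')+\beta_t\qquad\text{for all }y,y'\in tB .
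\end{equation}
Both sides vanish for large $t$. Assume \eqref{eq:ind} at $t+1$, fix $y,y'\in tB$, and put
\[
z=y-y',\quad G=\theta_{t+1}g(y/t,\cdot),\quad f=U_{t+1}(y+\cdot),\quad f'=U'_{t+1}(y'+\cdot).
\]
Then $U_t(y)=T_1(f)$.

Consider the next $L$ stages of the refined game. After $\alpha L$ of them, with $0\le\alpha<1$, the average outcome is $(y'+e)/(t+\alpha)$ for some $e$ with $\|e\|\le\alpha$. For $t\ge1$,
\begin{equation}\label{eq:drift}
\Big\|\frac{y'+e}{t+\alpha}-\frac{y'}t\Big\|=\frac{\|te-\alpha y'\|}{t(t+\alpha)}\le\frac{2\alpha}{t+\alpha}\le\frac2{t+1}.
\end{equation}
For $t=0$ the bound $2/(t+1)$ holds too, because the average lies in $B$. Now $U'_t(y')$ is the maxmin of these $L$ stages followed by the terminal payoff $f'$. Replacing the average by $y/t$ in their stage payoffs gives
\begin{equation}\label{eq:freeze}
|U'_t(y')-T_L(f')|\le w_t\|z\|+\frac{2\theta_{t+1}}{t+1}.
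\end{equation}

Take $\xi$ from Lemma \ref{lem:pot} and put $K=\Phi_t(z)-w_t\|z\|+\beta_{t+1}$. By the induction hypothesis, for $e,e'\in B$,
\[
|f(e)-f'(e')|\le\Phi_{t+1}(z+e-e')+\beta_{t+1}\le K+\xi(e-e').
\]
Lemma \ref{lem:sand}, applied to $(f,f',\xi)$ and to $(f',f,-\xi)$, gives $|T_1(f)-T_L(f')|\le K$. Together with \eqref{eq:freeze}, this proves \eqref{eq:ind}.

At $t=0$ we obtain
\[
|\V_\theta-\V_{\theta^L}|\le\Phi_0(0)+\beta_0\le4\sum_{t\ge1}\theta_{t+1}r(t)+2\sum_{t\ge1}\frac{\theta_t}t .
\]
It remains to use $\theta_{t+1}\le\theta_t$ and $1/t\le r(t)$.
\end{proof}

\section{Sharp rates of convergence}\label{s3}

\subsection{The coin game}

In several of our examples each action includes a sign, and $\eps_t$ denotes the product of the two signs chosen at stage $t$. We say that a player \emph{tosses the coin} if at each stage he draws his sign uniformly, the rest of his action being determined by the past. To find what such a strategy guarantees, it suffices to consider pure replies. Against a pure reply the $\eps_t$ are independent uniform signs. Moreover, by induction, all components of $\omega_t$ other than the drawn sign are functions of $\eps_1,\dots,\eps_{t-1}$.

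Let $S\subset B$ and $F\subset B^*$ be nonempty finite sets with $F=-F$. In the \emph{coin game} $\Gamma(S,F)$, Player 1 chooses $(x,f,\eta)\in S\times F\times\{\pm1\}$ and Player 2 chooses $\eta'\in\{\pm1\}$. The outcome is $\eta\eta'x$ and the payoff is $g(y,\omega)=f(y)$. This is a finite linear game over $X$.

\begin{lem}\label{lem:coin}
In $\Gamma(S,F)$ we have $\V_\infty=\V_0=0$. For every evaluation $\theta$ and every tree with values in $S$,
\[
\V_\theta\ge\sum_{t\ge1}\frac{\theta_{t+1}}t\,\E\max_{f\in F}f(M_t).
\]
\end{lem}

\begin{proof}
Player 1 guarantees this amount by tossing the coin, following the tree, and choosing at stage $t+1$ an $f$ that maximizes $f(y_t)$. In particular $\V_\theta\ge0$. If Player 2 tosses the coin, then $(f(y_t))_{f\in F}$ is the martingale of a tree in $\ell_\infty^{|F|}$. By \eqref{eq:max}, $\E g_{t+1}\le\sqrt{2\ln(2|F|)/t}$, which tends to $0$.
\end{proof}

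\begin{thm}\label{thm:rate}
Let $X$ be any nonzero Banach space, $N\ge2$ and $0<\lambda\le1/2$.
\begin{itemize}
\item[(i)] In every game over $X$, each cluster point of $\V_{N'}$ as $N'\to\infty$ is within $24\,r(N)$ of $\V_N$. Each cluster point of $\V_{\lambda'}$ as $\lambda'\to0$ is within $51\,r(\lceil1/\lambda\rceil)$ of $\V_\lambda$. In particular, $\V_\infty$ and $\V_0$ exist if $r(n)\to0$.
\item[(ii)] There is a finite linear game over $X$ with $|J|=2$ and $\V_N-\V_\infty\ge r(N)/5$. There is also one with $\V_\lambda-\V_0\ge r(\lceil1/\lambda\rceil)/20$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Proposition \ref{pro:comp} and Lemma \ref{lem:r} give $|\V_N-\V_{NL}|\le24\,r(N)$ for all $L$. For $N'\ge N$ and $L=\lfloor N'/N\rfloor$, \eqref{eq:l1} gives $|\V_{N'}-\V_{NL}|\le2N/N'$. This proves the first claim.

Let $\theta$ and $\theta'$ be the $\lambda$- and $\lambda'$-discounted evaluations. Put $n=\lceil1/\lambda\rceil$, so that $\lambda n\le3/2$. Splitting the sum in Proposition \ref{pro:comp} at $n$ and using Lemma \ref{lem:r}, we get
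\[
|\V_\lambda-\V_{\theta^L}|\le6\,(4\lambda n+2)\,r(n)\le48\,r(n).
\]
Put $\delta=-\ln(1-\lambda)\le2\lambda$ and $\rho(s)=\delta e^{-\delta s}$, so that $\theta_t=\int_{t-1}^t\rho$. Take $L=\lceil\delta/\lambda'\rceil$. As $\lambda'\to0$, the probability densities $s\mapsto L\theta'_{\lceil Ls\rceil}$ converge to $\rho$ pointwise, hence in $L^1$. Since $\rho$ decreases,
\[
\lim_{\lambda'\to0}\|\theta'-\theta^L\|_1=\int_0^\infty|\rho(s)-\theta_{\lceil s\rceil}|\,ds\le\sum_{t\ge1}\big(\rho(t-1)-\rho(t)\big)=\delta .
\]
As $\delta\le3/n\le3r(n)$, the second claim follows from \eqref{eq:l1}.

(ii) Fix $n\ge1$. Take a tree with $\E\|M_n\|\ge0.99\,\mu(n)$ and $x_t=0$ for $t>n$. Let $S$ be its range, and let $F$ contain a norming functional for each value of $M_n$. By Lemma \ref{lem:coin},
\[
\V_\theta\ge0.99\,\mu(n)\sum_{t\ge n}\theta_{t+1}/t .
\]
For the $N$-stage game take $n=\lfloor N/2\rfloor$. The sum is at least $(\ln2)/N$ and $\mu(n)\ge\mu(N)/3$, so $\V_N\ge r(N)/5$.

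For the discounted game take $n=\lceil1/\lambda\rceil$ and $q=(1-\lambda)^n\in[1/8,1/2]$. The terms with $n\le t<2n$ add up to at least $q(1-q)/(2n)\ge7/(128n)$, so $\V_\lambda\ge r(n)/20$.
\end{proof}

\subsection{Finite games with linear payoffs}

\begin{thm}\label{thm:lin}
In every linear game with at most $d$ action pairs, $\V_\infty$ and $\V_0$ exist, and for $N\ge2$ and $0<\lambda\le1/2$,
\[
|\V_N-\V_\infty|\le24\sqrt{2\ln(2d)/N},\qquad|\V_\lambda-\V_0|\le51\sqrt{2\lambda\ln(2d)}.
\]
Conversely, let $d\ge8$ and $m=\lfloor\log_8d\rfloor$. There is a linear game with at most $d$ action pairs and $|J|=2$ such that, for all $N\ge2$ and $0<\lambda\le1/2$,
\[
\V_N-\V_\infty\ge\tfrac14\min\big(1,\sqrt{m/N}\big),\qquad\V_\lambda-\V_0\ge\tfrac1{16}\min\big(1,\sqrt{m\lambda}\big).
\]
\end{thm}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:rate}(i) and \eqref{eq:max}.

For the lower bounds take the coin game over $\ell_1^m$, where $S$ is the canonical basis and $F=\{\pm1\}^m$. It has $4m2^m\le8^m\le d$ action pairs. Use the tree that runs cyclically through the basis. After $t$ steps, coordinate $a$ has been used $t_a\le\lceil t/m\rceil$ times. By \eqref{eq:kh},
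\[
\frac1t\,\E\max_{f\in F}f(M_t)\ge\frac1t\sum_a\sqrt{t_a/2}\ge\frac1{\sqrt{2\lceil t/m\rceil}}\ge\frac12\min\big(1,\sqrt{m/t}\big).
\]
Now apply Lemma \ref{lem:coin}. In the $N$-stage game, the weights $\theta_{t+1}$ with $1\le t<N$ add up to at least $1/2$. In the discounted game, those with $1\le t\le1/\lambda$ add up to at least $1/2-1/e>1/8$.
\end{proof}

Taking $m=1$, the rate $N^{-1/2}$ already occurs in one fixed $4\times2$ game.

\subsection{The cost of computing the limits}

A \emph{free game} \citep{AIM} consists of finite question sets $Q_1,Q_2$, finite answer sets $A_1,A_2$, and a predicate $\pi:Q_1\times Q_2\times A_1\times A_2\to\{0,1\}$. With $q_1,q_2$ independent and uniform, its value is
\[
\nu=\max_{\alpha_1:Q_1\to A_1,\ \alpha_2:Q_2\to A_2}\E\,\pi\big(q_1,q_2,\alpha_1(q_1),\alpha_2(q_2)\big).
\]
The next lemma uses subsets to force uniform play, as in \citet{Al} and \citet{DFS}.

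\begin{lem}\label{lem:free}
Given a free game, there is an explicit linear game with $|Q_1||Q_2||A_1||A_2|\,2^{|Q_1|+|Q_2|}$ action pairs in which $\V_\infty=\V_0=\nu/3$.
\end{lem}

\begin{proof}
Player 1 chooses $(q_1,q_2,a_1,a_2)$. Player 2 chooses subsets $R_1\subset Q_1$ and $R_2\subset Q_2$. With primes marking the past action pair, define the kernel by
\[
3\kappa(\omega',\omega)=\pi(q_1',q_2,a_1',a_2)-\Big(\one_{q_1'\in R_1}-\frac{|R_1|}{|Q_1|}\Big)-\Big(\one_{q_2\in R_2}-\frac{|R_2|}{|Q_2|}\Big).
\]
Fix a strategy of Player 1 and a history of length $t\ge1$. Let $p_1$ be the empirical law of the past pairs $(q_1,a_1)$, and let $p_2$ be the conditional law of the next pair $(q_2,a_2)$. Let $\delta_k$ be the total variation distance between the question marginal of $p_k$ and the uniform law.

Making that marginal uniform, while keeping the conditional laws of the answers, moves $p_k$ by $\delta_k$. Hence $\E_{p_1\otimes p_2}\pi\le\nu+\delta_1+\delta_2$. Player 2 can choose $R_1,R_2$ so that the two brackets average to $\delta_1$ and $\delta_2$. He thus holds the expected stage payoff to at most $\nu/3$.

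Conversely, let Player 1 draw all questions independently and uniformly, and answer them with optimal $\alpha_1,\alpha_2$. The predicate has mean $\nu$ and the last bracket has mean zero. The average of the first bracket is at most $\delta_1$, and $\E\delta_1\le\sqrt{|Q_1|/t}$. So $3\E g_{t+1}\ge\nu-\sqrt{|Q_1|/t}$ against every reply.
\end{proof}

We use the exponential time hypothesis (ETH) in the following form: no deterministic algorithm decides 3SAT formulas of size $n$ in time $2^{o(n)}$. In the next statement kernels are rational, and running times are given up to a factor polynomial in the input length.

\begin{thm}\label{thm:eth}
For each fixed $\epsilon>0$, the limits $\V_\infty$ and $\V_0$ of a linear game with $d$ action pairs can be computed within $\epsilon$ in time $d^{O(\ln d)}$. Under ETH there are $\epsilon,c>0$ such that no deterministic algorithm computes either limit within $\epsilon$ in time $d^{\ln d/(\ln\ln d)^c}$.
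\end{thm}

\begin{proof}
By Theorem \ref{thm:lin} and \eqref{eq:l1}, it suffices to approximate the value of a game with $O(\ln d)$ stages. Such a game has $d^{O(\ln d)}$ histories. Backward induction solves one matrix game at each history, rounding the result.

For the lower bound we use the reduction in \citet[Definition 2 and Lemma 2]{DFS}, which they attribute to \citet{BPR}. There are constants $\delta,c_0>0$ with the following property, where $u=\sqrt n\,(\ln n)^{c_0}$. A 3SAT formula of size $n$ can be turned, deterministically and in time $2^{O(u)}$, into a free game with $O(u)$ questions and $2^{O(u)}$ answers. Its value is $1$ if the formula is satisfiable, and at most $1-\delta$ otherwise.

Lemma \ref{lem:free} then gives a linear game with $\ln d=O(u)$. Approximating either limit within $\delta/7$ decides the formula. For $c>2c_0$, the stated running time would be $2^{o(n)}$.
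\end{proof}

\section{Existence and non-existence of the limit values}\label{s4}

\subsection{Two games with oscillating values}

Each player will try to predict the past coins after the fact, by means of a threshold. He chooses a level $k$, which lets him do so perfectly for $k!$ stages, but is useless over much longer horizons. The payoffs favor the player who owns the lowest level that is still useful.

Put $P_0=\{1\}$ and $P_k=\{1,\dots,2^{k!}\}$ for $k\ge1$. Let $\chi(a,b)=1$ if $b\le a$, and $\chi(a,b)=-1$ otherwise. An action is a quadruple $(k,a,b,\eta)$, made of a \emph{level} $k$, a \emph{query} $a\in P_k$, a \emph{guess} $b\in P_k$ and a sign $\eta$. Player 1 owns the odd levels. Player 2 owns the even levels, including $0$.

For $k\ge1$ and $b\in P_k$, define the \emph{score}
\[
S_t(k,b)=\frac1t\sum_s\eps_s\,\chi(a_s,b).
\]
The sum runs over the stages $s\le t$ at which the owner of level $k$ used it, and $a_s$ is his query at that stage. Scores are zero if $k=0$ or $t=0$. Put $\bar S_t(k)=\max_{b\in P_k}S_t(k,b)$.

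Suppose that at stage $t+1$ Player 1 chooses level $k$ and guess $b$, and Player 2 chooses level $l$ and guess $b'$. We consider two payoffs, both with values in $[-2,2]$:
\begin{align}
g_{t+1}&=S_t(k,b)-\one_{l<k}\,S_t(l,b'),\tag{L}\\
g_{t+1}&=\sup_{k'\text{ odd}}\ \min_{l'<k',\ l'\text{ even}}\big(\bar S_t(k')-\bar S_t(l')\big).\tag{S}
\end{align}
The first is linear in the frequency of past actions. The second does not depend on the current actions. They will be normalized in Section \ref{s42}.

A player who uses level $k\ge1$ at most $k!$ times can choose his queries by \emph{bisection}, as in the classical lower bound for learning thresholds \citep{Li}. He keeps an interval of candidates, initially $P_k$, and queries the last point of its lower half. He retains the lower half if $\eps_s=1$ and the upper half otherwise. His guess is the smallest remaining candidate $b$. Whatever the signs, this guess satisfies $\chi(a_s,b)=\eps_s$ for all his earlier queries at level $k$. Its score is therefore the fraction of past stages at which he used that level.

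\begin{lem}\label{lem:value}
The games \textup{(L)} and \textup{(S)} have a value for every evaluation.
\end{lem}

\begin{proof}
The maxmin and the minmax are Lipschitz in $\theta\in\ell_1$, so we may assume that $\theta$ is supported in $\{1,\dots,N\}$. Choose an odd $K$ with $K!\ge N$. Let $\Gamma^K$ be the finite game in which only levels at most $K$ exist, both in the actions and in the supremum in (S). We show that each player guarantees the value of $\Gamma^K$. He translates the opponent's actions into fictitious actions of $\Gamma^K$, and follows an optimal strategy of $\Gamma^K$.

Player 1 reads each opposing action of level greater than $K$ as the action of level $0$ with the same sign. The scores of levels at most $K$ agree in the real and fictitious plays. In (L) the two payoffs are equal. In (S) the real payoff is at least the fictitious one, since the supremum has more terms.

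Player 2 reads each opposing action of level at least $K$ as an action of level $K$ with the same sign, with query and guess given by bisection. The scores of levels below $K$ agree in the two plays. Let $\alpha_t$ be the fraction of the first $t$ stages at which Player 1 used a level at least $K$. The fictitious guess at level $K$ has score $\alpha_t$, whereas every real score of an odd level $k\ge K$ is at most $\alpha_t$. Also, every even level of $\Gamma^K$ is below $K$. So in both (L) and (S) the real payoff is at most the fictitious one.

In each case the fictitious action depends only on the past and on the opponent's own current action. It therefore defines a strategy of the opponent in $\Gamma^K$, and the guarantee applies.
\end{proof}

\begin{pro}\label{pro:osc}
In both \textup{(L)} and \textup{(S)}, the values $\V_N$ and $\V_\lambda$ lie in $[0,1]$. Put $N_k=k!$ and $\lambda_k=\sqrt k/k!$. Then $\V_{N_k}$ and $\V_{\lambda_k}$ tend to $1$ along odd $k$, and to $0$ along even $k$.
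\end{pro}

\begin{proof}
Player 2 keeps every payoff at most $1$ by using level $0$. If Player 1 tosses the coin with level, query and guess equal to $1$, then $g_{t+1}\ge S_t(1,1)$, which has mean zero. So the values lie in $[0,1]$.

Fix $k\ge2$. Let the owner of level $k$ always use that level and toss the coin, following bisection as long as it is defined. For $1\le t\le k!$, his guess at stage $t+1$ has score $1$. Fix a pure reply and put
\[
Z_t=\max\{|S_t(l,b)|:1\le l<k,\ b\in P_l\}.
\]
This maximum involves $D\le2^{(k-1)!+1}$ scores. Multiplied by $t$, they form the martingale of a tree in $\ell_\infty^D$. By \eqref{eq:max},
\begin{equation}\label{eq:Z}
\E Z_t\le\sqrt{2\big((k-1)!+2\big)/t}.
\end{equation}

Let $1\le t\le k!$. If $k$ is odd, both payoffs satisfy $g_{t+1}\ge1-Z_t$. If $k$ is even, both satisfy $g_{t+1}\le Z_t$. Indeed, an odd level above $k$ has score at most $1$, from which the score $1$ of level $k$ is subtracted. An odd level below $k$ yields at most $Z_t$; in (S), take $l'=0$.

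On the window $k^{1/4}(k-1)!\le t\le k!$, inequality \eqref{eq:Z} gives $\E Z_t=O(k^{-1/8})$, uniformly in the reply. The stages $t+1$ with $t$ outside this window have total weight $O(k^{-3/4})$ in the $N_k$-stage game. In the $\lambda_k$-discounted game their weight is at most
\[
\lambda_k\big(k^{1/4}(k-1)!+1\big)+e^{-\sqrt k}=O(k^{-1/4}).
\]
Payoffs are bounded, so the result follows.
\end{proof}

\subsection{The characterization}\label{s42}

We now realize these two games in an arbitrary space that is not superreflexive. Mazur's method for constructing basic sequences keeps the levels from interfering.

\begin{lem}\label{lem:emb}
If $X$ is not superreflexive, there are $x_{k,a}\in B$ and $\phi_{k,b}\in B^*$, for $k\ge1$ and $a,b\in P_k$, such that
\[
\phi_{k,b}(x_{l,a})=\tfrac1{12}\,\one_{k=l}\,\chi(a,b)\qquad(k,l\ge1,\ b\in P_k,\ a\in P_l).
\]
\end{lem}

\begin{proof}
Suppose that the levels below $k$ have been constructed, and let $E$ be the span of their vectors. Since $E$ has finite dimension, there is a nonempty finite set $\Psi\subset B^*$ with $\|e\|\le2\max_{\psi\in\Psi}|\psi(e)|$ on $E$. Let $Y$ be the common kernel of $\Psi$ and of the functionals already constructed. For $e\in E$ and $y\in Y$ we have $\|e\|\le2\|e+y\|$. Thus $E\cap Y=\{0\}$ and $\|y\|\le3\|e+y\|$.

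The space $Y$ is closed and has finite codimension, so it is not superreflexive. Apply (J) in $Y$ with $m=|P_k|$. This gives vectors $x_{k,a}$ and functionals $f_b\in Y^*$, all of norm at most one, with $(2f_b-f_1)(x_{k,a})=\frac34\chi(a,b)$. On $E\oplus Y$ define
\[
\phi_{k,b}(e+y)=\tfrac19(2f_b-f_1)(y).
\]
This functional has norm at most one, and the Hahn--Banach theorem extends it to an element of $B^*$. It takes the required values at level $k$ and vanishes on the earlier vectors. The earlier functionals vanish on the new vectors, which lie in $Y$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For a nonzero real Banach space $X$, the following are equivalent:
\begin{itemize}
\item[(a)] $X$ is superreflexive;
\item[(b)] $\V_N$ converges as $N\to\infty$ in every game over $X$;
\item[(c)] $\V_\lambda$ converges as $\lambda\to0$ in every game over $X$.
\end{itemize}
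If they hold, there are $C,\gamma>0$, depending only on $X$, such that $|\V_N-\V_\infty|\le CN^{-\gamma}$ and $|\V_\lambda-\V_0|\le C\lambda^\gamma$ in every game over $X$.

If they fail, there are a linear game and a separable game over $X$, with countable action sets and with a value for every evaluation, in each of which
\[
\liminf_{N\to\infty}\V_N=\liminf_{\lambda\to0}\V_\lambda=0,\qquad\limsup_{N\to\infty}\V_N=\limsup_{\lambda\to0}\V_\lambda=\frac1{48}.
\]
\end{thm}

\begin{proof}
If $X$ is superreflexive, then (b), (c) and the rates follow from (P) and Theorem \ref{thm:rate}(i).

Otherwise, take the system of Lemma \ref{lem:emb} and put $x_{0,1}=0$ and $\phi_{0,1}=0$. To the actions $(k,a,b,\eta)$ of Player 1 and $(l,a',b',\eta')$ of Player 2 assign the outcome
\[
H=\tfrac12\,\eta\eta'\,(x_{k,a}+x_{l,a'})\in B .
\]
Then every score satisfies $S_t(k,b)=24\,\phi_{k,b}(y_t/t)$.

The payoff (L) divided by $48$ is the value at $y_t/t$ of the functional $\frac12(\phi_{k,b}-\one_{l<k}\phi_{l,b'})\in B^*$. It thus defines a linear game over $X$. The payoff (S) divided by $48$ is $h(y_t/t)$, where
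\[
h(y)=\sup_{k\text{ odd}}\ \min_{l<k,\ l\text{ even}}\ \max_{b\in P_k}\ \min_{b'\in P_l}\ \tfrac12(\phi_{k,b}-\phi_{l,b'})(y).
\]
The function $h$ is $1$-Lipschitz and vanishes at $0$, so it defines a separable game over $X$. Lemma \ref{lem:value} and Proposition \ref{pro:osc} give the stated properties. In particular (b) and (c) fail.
\end{proof}

\begin{rem}\label{rem:one}
Two players are needed. If $J$ is a singleton, Player 1 may repeat each action of a given play $L$ times. By \eqref{eq:drift}, this gives $\V_{\theta^L}\ge\V_\theta-2\sum_t\theta_t/t$. The comparisons of evaluations in the proof of Theorem \ref{thm:rate} then yield $\liminf_{N'}\V_{N'}\ge\V_N-o(1)$ and $\liminf_{\lambda'}\V_{\lambda'}\ge\V_\lambda-o(1)$. So both limits exist, over every Banach space.
\end{rem}

\section{Conclusion and perspectives}\label{s5}

For frequency-dependent games with bounded Lipschitz payoffs and at most countably many actions, the outcome space leaves only two possibilities. Either the maxmin converges in all games at a common polynomial rate, or some linear game has no limit value. For finite linear games, dropping separability changes the worst-case error from $O(\ln N/N)$ to order $\min(1,\sqrt{\ln d/N})$.

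Two questions remain open. In our counterexamples both players have infinitely many actions, whereas two actions for Player 2 suffice for slow convergence. We do not know which spaces guarantee convergence when one action set is finite. Also, our comparison relies on perfect monitoring, and we do not know whether the limits exist in finite non-separable games in which the players only receive signals.

\begin{thebibliography}{99}\small

\bibitem[Aaronson et~al.(2014)]{AIM} S.~Aaronson, R.~Impagliazzo and D.~Moshkovitz. AM with multiple Merlins. In \emph{IEEE Conference on Computational Complexity}, 2014.

\bibitem[Abdou and Pnevmatikos(2019)]{AP} J.~M. Abdou and N.~Pnevmatikos. Asymptotic value in frequency-dependent games with separable payoffs: a differential approach. \emph{Dynamic Games and Applications}, 9:295--313, 2019. arXiv:1901.06522.

\bibitem[Abdou and Pnevmatikos(2026)]{APc} J.~M. Abdou and N.~Pnevmatikos. Correction to: Asymptotic value in frequency-dependent games with separable payoffs: a differential approach. arXiv:2612.44963, 2026.

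\bibitem[Alth\"ofer(1994)]{Al} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199:339--355, 1994.

\bibitem[Babichenko et~al.(2016)]{BPR} Y.~Babichenko, C.~Papadimitriou and A.~Rubinstein. Can almost everybody be almost happy? In \emph{Innovations in Theoretical Computer Science}, 2016.

\bibitem[Ben-David et~al.(2009)]{BPS} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. In \emph{Conference on Learning Theory}, 2009.

\bibitem[Brenner and Witt(2003)]{BW} T.~Brenner and U.~Witt. Melioration learning in games with constant and frequency-dependent pay-offs. \emph{Journal of Economic Behavior and Organization}, 50:429--448, 2003.

\bibitem[Burkholder(1981)]{Bu} D.~L. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. \emph{Annals of Probability}, 9:997--1011, 1981.

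\bibitem[Crandall and Lions(1984)]{CL} M.~G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton--Jacobi equations. \emph{Mathematics of Computation}, 43:1--19, 1984.

\bibitem[Deligkas et~al.(2016)]{DFS} A.~Deligkas, J.~Fearnley and R.~Savani. Inapproximability results for approximate Nash equilibria. In \emph{Web and Internet Economics}, 2016. We cite the extended version, arXiv:1608.03574, Section 3.

\bibitem[Enflo(1972)]{En} P.~Enflo. Banach spaces which can be given an equivalent uniformly convex norm. \emph{Israel Journal of Mathematics}, 13:281--288, 1972.

\bibitem[James(1972)]{Ja} R.~C. James. Some self-dual properties of normed linear spaces. \emph{Annals of Mathematics Studies}, 69:159--175, 1972.

\bibitem[Joosten et~al.(2003)]{JBW} R.~Joosten, T.~Brenner and U.~Witt. Games with frequency-dependent stage payoffs. \emph{International Journal of Game Theory}, 31:609--620, 2003.

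\bibitem[Kohlberg and Neyman(1981)]{KN} E.~Kohlberg and A.~Neyman. Asymptotic behavior of nonexpansive mappings in normed linear spaces. \emph{Israel Journal of Mathematics}, 38:269--275, 1981.

\bibitem[Krasovskii and Subbotin(1988)]{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem[Littlestone(1988)]{Li} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem[Pisier(1975)]{Pi} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20:326--350, 1975.

\bibitem[Pisier(2016)]{Pi2} G.~Pisier. \emph{Martingales in Banach Spaces}. Cambridge University Press, 2016.

\bibitem[Pnevmatikos(2026)]{Pn} N.~Pnevmatikos. Limit values and uniform optimality in frequency-dependent games with separable payoffs. Working paper, 2026.

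\bibitem[Rakhlin et~al.(2011)]{RST} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning: beyond regret. In \emph{Conference on Learning Theory}, 2011. arXiv:1011.3168.

\bibitem[Souganidis(1985)]{So} P.~E. Souganidis. Approximation schemes for viscosity solutions of Hamilton--Jacobi equations. \emph{Journal of Differential Equations}, 59:1--43, 1985.

\bibitem[Szarek(1976)]{Sz} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58:197--208, 1976.

\bibitem[Vieille(1992)]{Vie} N.~Vieille. Weak approachability. \emph{Mathematics of Operations Research}, 17:781--791, 1992.

\bibitem[Vigeral(2013)]{Vig} G.~Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dynamic Games and Applications}, 3:172--186, 2013.

\bibitem[Ziliotto(2016)]{Zil} B.~Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$. \emph{Annals of Probability}, 44:1107--1133, 2016.

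\end{thebibliography}

\end{document}
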